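# The Exact Speedup from Momentum in Distributed Learning with Compressed Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DIANA method of Mishchenko, Gorbunov, Takáč and Richtárik quantizes gradient differences and includes a heavy-ball momentum step. On strongly convex problems its known iteration complexity is $O(\omega+\kappa+\kappa\omega/n)$, where $\kappa$ is the condition number, $n$ is the number of workers and $\omega$ measures the variance of the quantizer. This bound is proved with the momentum switched off. We determine how far momentum can improve it. For $\ell_p$ quantization with $1\le p\le2$ and $n\le\kappa$, the best worst-case complexity over constant parameters is

$$\Theta\Big(\kappa+\omega\min\big\{\kappa/n,\ (\kappa^2/n)^{1/3}\big\}\Big).$$

On quadratics, the first term becomes $\sqrt\kappa$. Thus heavy-ball momentum, which cannot accelerate gradient descent on smooth strongly convex functions, speeds up DIANA by a polynomial factor on that whole class. The lower bound holds for the original ternary quantizer and uses a quadratic built from a Kashin subspace. We also prove that $\ell_\infty$ quantization can be polynomially faster than $\ell_2$ quantization, although their variance constants differ by less than a factor of two.

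## 1 Introduction

When a model is trained on several machines, sending gradients often takes longer than computing them. QSGD [2] and TernGrad [3] reduce this cost by rounding each coordinate at random to a few values. With heterogeneous data, the rounding noise persists at the solution and prevents linear convergence.

**Compressed gradient differences.** Mishchenko et al. [1] removed this obstacle with DIANA. Each worker keeps a running estimate of its gradient and quantizes only the error of that estimate. They proved that $O((\omega+\kappa+\kappa\omega/n)\log(1/\varepsilon))$ iterations suffice, and Horváth et al. [4] extended the bound to general unbiased compressors. To our knowledge, it remains the best guarantee for DIANA on smooth strongly convex problems.

**The role of momentum.** The algorithm in [1] has a momentum parameter $\beta$, and the reported experiments favor large values of it. The only momentum theorem for DIANA in that paper concerns nonconvex problems and shows no gain. There are reasons to expect none in the convex case either. Polyak's method [7] does not accelerate on general smooth strongly convex functions [8], and it can fail to improve SGD even on least squares [11]. We show that DIANA behaves differently, and we find the size of the gain for every $\beta$.

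**The problem.** We consider

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where each $f_i$ is $L$-smooth and $\mu$-strongly convex. Workers compute exact gradients, and there is no regularizer. We write $\mathcal F$ for this class of problems and $\mathcal Q$ for the subclass in which every $f_i$ is quadratic.

**Notation.** The minimizer is $x^*$, and $\kappa=L/\mu$. The $j$-th entry of $x$ is $x_{(j)}$, the number of its nonzero entries is $\|x\|_0$, and $\|x\|=\|x\|_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Contributions

**Table 1.** Complexity of tuned DIANA for $n\le\kappa$, without the factor $\log(1/\varepsilon)$. For $p\le2$ we have $\omega=d^{1/p}$. Lower bounds assume that $d$ and $\kappa$ exceed absolute constants.

| Setting | Known [1] | This paper |
|---|---|---|
| $p\le2$, no momentum | $O(\kappa+\kappa\omega/n)$ | $\Theta(\kappa+\kappa\omega/n)$ |
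| $p\le2$, best momentum | $O(\kappa+\kappa\omega/n)$ | $\Theta(\kappa+\omega\min\{\kappa/n,(\kappa^2/n)^{1/3}\})$ |
| $p\le2$, best momentum, quadratics | $O(\kappa+\kappa\omega/n)$ | $\Theta(\sqrt\kappa+\omega\min\{\kappa/n,(\kappa^2/n)^{1/3}\})$ |
| $p=\infty$, best momentum | $O(\kappa+\kappa\sqrt d/n)$ | $O(\kappa+(\kappa^2d\log^2d/n)^{1/3})$ |

⋄ **A faster rate for the unchanged algorithm.** Momentum reduces the term $\kappa\omega/n$ to $\omega(\kappa^2/n)^{1/3}$ whenever $\kappa>n^2$. No similarity between the workers is assumed (Theorem 4.3 and Corollary 4.4).

⋄ **A matching lower bound for every momentum parameter.** For $p\le2$, one quadratic, shared by all workers, limits the stepsize to the range allowed by our upper bound, up to a constant (Theorem 5.1). This yields the exact order of the complexity for each $\beta$ (Theorem 5.3). In particular, the rate in [1] is tight without momentum.

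⋄ **A separation between $\ell_2$ and $\ell_\infty$ quantization.** The bounds in [1] for these two quantizers agree up to a factor of two. We show that their tuned worst-case complexities can differ by a factor of at least $d^{1/6}$, up to logarithms.

## 3 The Algorithm

> **Algorithm 1** (DIANA [1], with exact gradients)
>
> **Input:** $\alpha\ge0$, $\beta\in[0,1)$, $\gamma>0$, vectors $x^0,h_1^0,\dots,h_n^0$, and $v^{-1}=0$.
>
> For $k=0,1,\dots$:
>
> 1. Worker $i$ forms $\Delta_i^k=\nabla f_i(x^k)-h_i^k$ and sends $\hat\Delta_i^k\sim\mathrm{Quant}_p(\Delta_i^k)$.
> 2. The server sets $v^k=\beta v^{k-1}+\frac1n\sum_i(h_i^k+\hat\Delta_i^k)$ and $x^{k+1}=x^k-\gamma v^k$.
> 3. The memories are updated by $h_i^{k+1}=h_i^k+\alpha\hat\Delta_i^k$.

Throughout, we put

$$\delta:=1-\beta,\qquad s:=\gamma L.$$

**Quantization.** The vector $\hat\Delta\sim\mathrm{Quant}_p(\Delta)$ has entries $\|\Delta\|_p\,\mathrm{sign}(\Delta_{(j)})\,\xi_{(j)}$, where $\xi_{(j)}$ is a Bernoulli variable with mean $|\Delta_{(j)}|/\|\Delta\|_p$. Zero is mapped to zero. Given the past, all bits of a round are independent. Then $\mathbf E\hat\Delta=\Delta$ and

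$$\Psi(\Delta):=\mathbf E\|\hat\Delta-\Delta\|^2=\|\Delta\|_1\|\Delta\|_p-\|\Delta\|^2.$$

Let $\omega:=\sup_{x\ne0}\|x\|_1\|x\|_p/\|x\|^2$, which is $1/\alpha_p(d)$ in the notation of [1]. For $p\le2$, Hölder's inequality gives $\omega=d^{1/p}$. For $p\ge2$ we have $\sqrt d/2<\omega\le\sqrt d$ by [1].

**Complexity.** For $\mathcal C\in\{\mathcal F,\mathcal Q\}$, let $T_{\mathcal C}=T_{\mathcal C}(\alpha,\beta,\gamma)$ be the infimum of all $T>1$ such that

$$\mathbf E\|x^k-x^*\|^2=O\big((1-1/T)^k\big)$$

for every problem in $\mathcal C$ and every initialization. If there is no such $T$, we set $T_{\mathcal C}=\infty$. This is the coefficient of $\log(1/\varepsilon)$ in the iteration count. The implied constant may depend on everything except $k$, which only strengthens the lower bounds. Our upper bounds are nonasymptotic.

**Relation to accelerated methods.** ADIANA [5] uses a different recursion, with a random reference point and two messages per round. He, Huang and Yuan [6] showed that its complexity is $\tilde O(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$. They also proved a matching lower bound for linear-span methods with a worst-case compressor. Our results concern DIANA itself and do not improve on ADIANA for $p\le2$. Our lower bound can be polynomially larger than the one in [6], and it holds for a prescribed quantizer.

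**Relation to the heavy-ball literature.** Our upper bound combines the virtual iterates used in [14, 1] with a bound on the variance by recent displacements. Driggs, Ehrhardt and Schönlieb [13] used bounds of the latter kind in a Nesterov-type scheme.

Our lower bound compares the noise entering a linear recursion with the noise that the recursion produces. This is a standard approach to mean-square stability; see [11, 12] for momentum on least squares. The new difficulty is that $\Psi$ is not a quadratic form and vanishes on the coordinate axes. We overcome it with Kashin's theorem [15, 16], which has previously been used to design compressors [17].

The term $\kappa$ in our lower bound is not new. It is the non-acceleration result of Goujaud, Taylor and Dieuleveut [8], extended to one dimension by Fotopoulos et al. [9]; see also [10]. We include a short proof of the version we need.

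## 4 Theory: Upper Bounds

The following property describes how quickly the memory follows a fixed gradient.

**Assumption 4.1 (Tracking).** There are $q\ge2$, $\tau\ge1$ and $B>0$ such that, for all $\Delta$,

$$\mathbf E\|\Delta-\alpha\hat\Delta\|_q^2\le(1-1/\tau)\|\Delta\|_q^2,\qquad \Psi(\Delta)\le B\|\Delta\|_q^2.$$

**Lemma 4.2.** Assumption 4.1 holds in each of the following cases:

1. $p\ge1$, $q=2$, $\alpha=1/\omega$ and $\tau=B=\omega$.
2. $2\le q\le p$ with $q$ finite, $\alpha=\frac12d^{-1/q}$, $\tau=2qd^{1/q}$ and $B=d^{1-1/q}$.

For $p=\infty$ and $q=\ln d$, the second case allows the constant learning rate $\alpha=1/(2e)$. The analysis in [1] requires $\alpha\lesssim1/\sqrt d$.

**Theorem 4.3.** Suppose that $s\le\delta/2$, or that the problem is quadratic and $s\le1/6$. Suppose also that one of the following holds:

- **(a)** $\alpha=1/\omega$ and $s\le n\delta/(48\omega)$. In this case put $\tau=\omega$.
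- **(b)** Assumption 4.1 holds and $s\le\frac1{10\tau}\sqrt{n\delta/B}$.

Then, for all $k\ge0$,

$$\mathbf E\|x^k-x^*\|^2\le\frac{8V^0}{\delta\mu}\Big(1-\frac1T\Big)^k,\qquad T=\max\Big\{4\tau,\ \frac{32}\delta+\frac{8\kappa\delta}s\Big\},$$

where $V^0$ is the initial value of the Lyapunov function defined in Appendix C.

**Proof sketch.** Let $u$ be the latest step. The heavy-ball energy loses about $\delta\|u\|^2/\gamma$ per round to friction and gains $\gamma$ times the noise variance. The memories lag about $\tau$ rounds behind, so this variance is about $(B/n)(\tau L\|u\|)^2$. Friction dominates under condition (b). The effective stepsize $s/\delta$ can therefore grow like $\delta^{-1/2}$ as the momentum increases.

To state the resulting rates, define

$$s_*(\delta):=\max\Big\{\frac{n\delta}\omega,\sqrt{\frac{n\delta}{\omega^3}}\Big\},\qquad J(\delta):=\frac{\kappa\delta}{s_*(\delta)}=\frac{\kappa\omega}n\min\big\{1,\sqrt{n\omega\delta}\big\}.$$

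**Corollary 4.4.** For every $p\ge1$ and $\beta\in[0,1)$, the choice $\alpha=1/\omega$ gives

$$\inf_\gamma T_{\mathcal F}\lesssim\omega+\frac1\delta+\kappa+J(\delta),\qquad \inf_\gamma T_{\mathcal Q}\lesssim\omega+\frac1\delta+\kappa\delta+J(\delta).\tag{1}$$

For $p=\infty$ and $d\ge8$, the choice $\alpha=1/(2e)$ gives

$$\inf_{\beta,\gamma}T_{\mathcal F}\lesssim\kappa+\ln d+\big(\kappa^2d\ln^2d/n\big)^{1/3}.\tag{2}$$

Up to its logarithm, the last term of (2) is the geometric mean of the three terms in the earlier bound $\sqrt d+\kappa+\kappa\sqrt d/n$.

## 5 Theory: Lower Bounds

In this section $1\le p\le2$, $d\ge d_0$ and $\kappa\ge\kappa_0$, where $d_0$ and $\kappa_0$ are sufficiently large absolute constants.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Given $d,L,\mu$, there are an $L$-smooth, $\mu$-strongly convex quadratic $f$ and a point $x^0$ such that DIANA, run with $f_i=f$ and $h_i^0=\nabla f(x^0)$, satisfies

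$$\sum_{k\ge0}\mathbf E\|x^k-x^*\|^2=\infty$$

for all $n\ge1$, $\alpha\in[0,2]$, $\beta\in[0,1)$ and $s>Cs_*(\delta)$.

The obstruction is thus present even when the workers have identical data and their memories start at the exact gradient.

**Proof sketch.** We give $f$ curvature $L$ on a subspace in which every nonzero vector is spread over a constant fraction of the coordinates. During a small multiple of $\omega$ rounds, a worker updates only a small fraction of its memory. Most of the gradient change over that time therefore remains in $\Delta_i^k$ as a dense vector, whatever $\alpha$ is. Dense vectors have large quantization variance. When $s>Cs_*(\delta)$, the total variance would have to exceed itself, so it cannot be finite.

**Lemma 5.2.**

1. If $T_{\mathcal Q}<\infty$, then $s<2+2\beta$ and $T_{\mathcal Q}\ge\max\{1/\delta,\ \kappa\delta/(4s)\}$.
2. If $T_{\mathcal F}<\infty$, then $s<6400\,\delta$.
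3. $T_{\mathcal Q}\ge1/(2\alpha)$.

**Theorem 5.3 (Exact complexity).** Let $\alpha$ range over $[0,2]$ if $n\le\kappa$, and over $[0,2/\omega]$ if $n>\kappa$. For every $\beta\in[0,1)$,

$$\inf_{\alpha,\gamma}T_{\mathcal F}\asymp\omega+\frac1\delta+\kappa+J(\delta),\qquad \inf_{\alpha,\gamma}T_{\mathcal Q}\asymp\omega+\frac1\delta+\kappa\delta+J(\delta).$$

Consequently, with $M:=\omega\min\{\kappa/n,(\kappa^2/n)^{1/3}\}$,

$$\inf_{\alpha,\beta,\gamma}T_{\mathcal F}\asymp\omega+\kappa+M,\qquad \inf_{\alpha,\beta,\gamma}T_{\mathcal Q}\asymp\omega+\sqrt\kappa+M.$$

Both ranges of $\alpha$ contain every value admitted by the theorems in [1].

**How much momentum is needed.** The cost of compression $J(\delta)$ begins to fall only when $1-\beta<1/(n\omega)$. The momentum theorem in [1] assumes $1-\beta>\alpha$, which rules out more than a constant gain when $\alpha\asymp1/\omega$. For $\kappa\ge n^2$, an optimal choice on $\mathcal F$ is $1-\beta=n^{1/3}/(\omega\kappa^{2/3})$.

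**Optimal block size.** All our results extend to block quantization, with $d$ replaced by the size of the largest block. For the upper bounds, replace $\|\Delta\|_q^2$ by the sum of the squared $\ell_q$ norms of the blocks. For the lower bounds, place the example in the largest block and start the other blocks at the solution with exact memories.

It was shown in [1] that blocks of size about $n^2$ preserve the rate $O(\kappa)$ of gradient descent. For $p=2$ and $n\le\kappa$, Theorem 5.3 shows that this rate is attainable exactly when the block size is $O(\max\{n^2,(n\kappa)^{2/3}\})$. For $p=\infty$ and $n\le\kappa$, it suffices by (2) that $d\ln^2d\lesssim n\kappa$.

**The choice of norm.** Take $n=1$ and $\kappa=d$. The bound in [1] is $O(d^{3/2})$ for both $p=2$ and $p=\infty$. With $p=2$, the true complexity is $\Theta(d^{3/2})$ without momentum and $\Theta(d^{7/6})$ with it. With $p=\infty$ and momentum, it is $O(d\ln^{2/3}d)$.

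## 6 Discussion

The noise in DIANA is governed by how far the iterate has recently moved. Momentum lets the method progress along flat directions while keeping these movements short. For $p\le2$ and $n\le\kappa$, we have determined the resulting gain up to constants.

Our lower bounds concern constant parameters and convergence in mean square, the criterion used in [1]. Two questions remain open in this setting. We do not know whether (2) is tight. For $n>\kappa$, we have proved that the additive term $\omega$ is necessary only when $\alpha\lesssim1/\omega$, although the other terms are necessary for all $\alpha\in[0,2]$.

## Appendix A. Basic Identities and Inequalities

**The server recursion.** Put $x^{-1}=x^0$ and $\nu^k=\frac1n\sum_i(\hat\Delta_i^k-\Delta_i^k)$. Then

$$x^{k+1}=x^k-\gamma\big(\nabla f(x^k)+\nu^k\big)+\beta(x^k-x^{k-1}).\tag{3}$$

Let $\mathbf E_k$ denote expectation given the bits of all rounds before round $k$. Conditionally on these bits, the coordinates of $\nu^k$ are independent and centered. Moreover,

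$$N^k:=\mathbf E_k\|\nu^k\|^2=\frac1{n^2}\sum_i\Psi(\Delta_i^k),\qquad \mathbf E_k\|x^{k+1}-x^*\|^2\ge\gamma^2N^k.\tag{4}$$

**Cocoercivity.** Smoothness and convexity of the $f_i$ give

$$\|\nabla f(x)\|^2\le\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le L\langle\nabla f(x),x-x^*\rangle.\tag{5}$$

**The noiseless recursion.** On a quadratic, consider the component of $\mathbf Ex^k-x^*$ along a Hessian eigenvector with eigenvalue $\lambda$. By (3), it obeys a linear recursion with characteristic polynomial

$$\chi_\sigma(z)=z^2-(1+\beta-\sigma)z+\beta=(1-z)(\beta-z)+\sigma z,\qquad\sigma=\gamma\lambda.$$

Both roots lie in the open unit disc exactly when $0<\sigma<2+2\beta$.

Suppose this component is initially nonzero. The initial state is a multiple of $(1,1)$. It is not an eigenvector of the companion matrix, since $\chi_\sigma(1)\ne0$, so the first two states span $\mathbb R^2$. Hence, if the component tends to zero, both roots lie in the open unit disc. If it is $O(r^k)$, both roots have modulus at most $r$.

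## Appendix B. Quantization Lemmas

**Proof of Lemma 4.2.** In case 1, $\mathbf E\|\hat\Delta\|^2\le\omega\|\Delta\|^2$. This bounds $\Psi$ and gives

$$\mathbf E\|\Delta-\alpha\hat\Delta\|^2\le(1-2\alpha+\alpha^2\omega)\|\Delta\|^2=(1-1/\omega)\|\Delta\|^2.$$

In case 2, $\Psi(\Delta)\le\|\Delta\|_1\|\Delta\|_p\le d^{1-1/q}\|\Delta\|_q^2$. For the contraction, normalize $\|\Delta\|_p=1$, so that $\|\Delta\|_q\ge1$. A coordinate of absolute value $t$ contributes

$$(1-t)t^q+t|t-\alpha|^q$$

to $\mathbf E\|\Delta-\alpha\hat\Delta\|_q^q$. If $t\ge\alpha$, then $(t-\alpha)^q\le t^{q-1}(t-\alpha)$, and the contribution is at most $(1-\alpha)t^q$. If $t<\alpha$, it is at most $t^q+\alpha^{q+1}\le(1-\alpha)t^q+2\alpha^{q+1}$. Since $2d\alpha^q=2^{1-q}\le\frac12$, summing gives

$$\mathbf E\|\Delta-\alpha\hat\Delta\|_q^q\le(1-\alpha/2)\|\Delta\|_q^q.$$

Jensen's inequality and $(1-\alpha/2)^{2/q}\le1-\alpha/q$ finish the proof. ∎

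**Lemma B.1.** Let $p\le2$, and let $\Pi$ be the coordinate projection that sets one largest entry of $\Delta$, in absolute value, to zero. Then

$$\|\Delta\|_1\le\frac d\omega\|\Delta\|_p,\qquad 4\Psi(\Delta)\ge\|\Delta\|_p\|\Pi\Delta\|_1\ge\frac\omega d\|\Pi\Delta\|_1^2.$$

*Proof.* The first inequality is Hölder's, and it implies the last. Every entry kept by $\Pi$ satisfies $|\Delta_{(j)}|\le2^{-1/p}\|\Delta\|_p\le\frac34\|\Delta\|_p$. The middle inequality now follows from $\Psi(\Delta)=\sum_j|\Delta_{(j)}|(\|\Delta\|_p-|\Delta_{(j)}|)$. ∎

## Appendix C. Proofs of Theorem 4.3 and Corollary 4.4

Assume without loss of generality that $x^*=0$ and $f(0)=0$. Write

$$g^k=\nabla f(x^k),\qquad u^k=x^k-x^{k-1},\qquad D^k=\frac{\|u^k\|^2}\gamma+\langle g^k,x^k\rangle.$$

**Lemma C.1.** Suppose that $s\le\delta/2$, or that $f$ is quadratic and $s\le1/6$. There is a function $\Phi^k$ of $(x^k,x^{k-1})$ such that

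$$0\le\Phi^k\le\Big(4+\frac{\kappa\delta^2}s\Big)D^k,\qquad \mathbf E_k\Phi^{k+1}\le\Phi^k-\frac\delta4D^k+\gamma N^k.$$

*Proof.* Let $z^k=\delta x^k+\beta u^k$. By (3),

$$u^{k+1}=\beta u^k-\gamma(g^k+\nu^k),\qquad z^{k+1}=z^k-\gamma(g^k+\nu^k).$$

Define

$$\Phi_0^k=\frac{\|z^k\|^2+\|u^k\|^2}{2\gamma}+2\beta f(x^{k-1}),\qquad b^k=f(x^{k-1})-f(x^k)+\langle g^k,u^k\rangle.$$

Convexity gives $b^k\ge0$. Expanding the squares, we obtain

$$\mathbf E_k\Phi_0^{k+1}-\Phi_0^k=-\frac{1-\beta^2}{2\gamma}\|u^k\|^2-\delta\langle g^k,x^k\rangle+\gamma\|g^k\|^2-2\beta b^k+\gamma N^k.\tag{6}$$

If $s\le\delta/2$, take $\Phi^k=\Phi_0^k$. By (5), $\gamma\|g^k\|^2\le\frac\delta2\langle g^k,x^k\rangle$. Since $1-\beta^2\ge\delta$, the descent inequality follows.

Otherwise $f(x)=\frac12\langle x,Ax\rangle$ and $\delta/2<s\le1/6$, so $\beta>2/3$. Take $\Phi^k=\Phi_0^k+c^k$, where $c^k=\langle g^{k-1},u^k\rangle$. Since $2b^k=\langle u^k,Au^k\rangle$,

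$$\mathbf E_kc^{k+1}-c^k=-\delta c^k+2\beta b^k-\gamma\|g^k\|^2.$$

Adding this to (6) cancels the terms in $b^k$ and $\|g^k\|^2$. The descent inequality then follows from

$$|c^k|=\big|\langle Ax^k,u^k\rangle-\langle Au^k,u^k\rangle\big|\le\tfrac12\langle g^k,x^k\rangle+\tfrac32L\|u^k\|^2\le\tfrac12\langle g^k,x^k\rangle+\frac{\|u^k\|^2}{4\gamma}.\tag{7}$$

Also $c^k\ge-f(x^{k-1})-\frac L2\|u^k\|^2$, so $\Phi^k\ge0$.

It remains to bound $\Phi^k$ from above. In both cases $s\le1/2$. Strong convexity gives

$$\frac{\|z^k\|^2+\|u^k\|^2}{2\gamma}\le\frac{\kappa\delta^2}s\langle g^k,x^k\rangle+\frac{3\|u^k\|^2}{2\gamma}.$$

Smoothness, Young's inequality, convexity and (5) give

$$2f(x^{k-1})\le2f(x^k)+\frac{\|g^k\|^2}L+2L\|u^k\|^2\le3\langle g^k,x^k\rangle+\frac{\|u^k\|^2}\gamma.$$

Add these two bounds, together with (7) in the second case. ∎

**Proof of Theorem 4.3.** In each case we construct $W^k\ge0$ such that

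$$\mathbf E_kW^{k+1}+\gamma N^k\le\Big(1-\frac1{4\tau}\Big)W^k+\frac\delta8D^k.\tag{8}$$

*Case (a).* Following [1], let $H^k=\frac1n\sum_i\|h_i^k-\nabla f_i(x^*)\|^2$. Expand the square and use $\alpha^2\mathbf E_k\|\hat\Delta_i^k\|^2\le\alpha\|\Delta_i^k\|^2$. Together with (4) and (5), this gives

$$\mathbf E_kH^{k+1}\le(1-\alpha)H^k+\alpha LD^k,\qquad N^k\le\frac{2\omega}n(H^k+LD^k).$$

For $W^k=4\gamma\omega^2H^k/n$, it follows that

$$\mathbf E_kW^{k+1}+\gamma N^k\le\Big(1-\frac1{2\omega}\Big)W^k+\frac{6s\omega}nD^k,$$

which implies (8).

*Case (b).* Let

$$Y^k=\frac1n\sum_i\|\nabla f_i(x^{k-1})-h_i^k\|_q^2,\qquad Z^k=\frac1n\sum_i\|\Delta_i^k\|_q^2.$$

Assumption 4.1 gives $\mathbf E_kY^{k+1}\le(1-1/\tau)Z^k$ and $N^k\le BZ^k/n$. Since $\|\cdot\|_q\le\|\cdot\|$, Young's inequality gives

$$Z^k\le\Big(1+\frac1{2\tau}\Big)Y^k+3\tau L^2\|u^k\|^2.$$

For $W^k=4\tau\gamma BY^k/n$, we obtain

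$$\mathbf E_kW^{k+1}+\gamma N^k\le\frac{4\tau\gamma B}n\Big(1-\frac3{4\tau}\Big)Z^k\le\Big(1-\frac1{4\tau}\Big)W^k+\frac{12\tau^2Bs^2}nD^k,$$

which again implies (8).

Now put $V^k=\Phi^k+W^k$. By Lemma C.1 and (8),

$$0\le\mathbf E_kV^{k+1}\le V^k-\frac\delta8D^k-\frac{W^k}{4\tau}\le\Big(1-\frac1T\Big)V^k.$$

This yields both $\mathbf EV^k\le(1-1/T)^kV^0$ and $\mu\|x^k\|^2\le D^k\le8V^k/\delta$. ∎

**Proof of Corollary 4.4.** Let $\alpha=1/\omega$ and $s\le s_*(\delta)/48$. By the first case of Lemma 4.2, either (a) or (b) holds with $\tau=\omega$. To obtain (1), take $s=\min\{\delta/2,s_*(\delta)/48\}$ on $\mathcal F$ and $s=\min\{1/6,s_*(\delta)/48\}$ on $\mathcal Q$.

For (2), use the second case of Lemma 4.2 with $q=\ln d$. Then $\tau=2e\ln d$ and $\Gamma:=B\tau^2=4ed\ln^2d$. With $s=\min\{\delta/2,\frac1{10}\sqrt{n\delta/\Gamma}\}$, Theorem 4.3 gives

$$T_{\mathcal F}\lesssim\tau+1/\delta+\kappa+\kappa\sqrt{\Gamma\delta/n}.$$

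Choose $\delta=\min\{1,(n/(\Gamma\kappa^2))^{1/3}\}$. ∎

## Appendix D. Proof of Theorem 5.1

### D.1 The hard quadratic

We may assume that $d$ is even. Otherwise, add one decoupled coordinate that starts at the solution with zero memory. That coordinate never moves, and $\omega$ changes by at most a factor of two.

We use **Kashin's theorem** [15, 16] in the following form. There is an absolute constant $\theta\in(0,\frac12]$ such that, for every even $d$, some subspace $U\subset\mathbb R^d$ of dimension $d/2$ satisfies

$$\|y\|_1\ge2\theta\sqrt d\,\|y\|\qquad\text{for all }y\in U\cup U^\perp.$$

By Cauchy–Schwarz, any set of at most $\theta^2d$ coordinates contributes at most $\theta\sqrt d\|y\|$ to $\|y\|_1$. Hence, for $y\in U\cup U^\perp$,

$$\|y-a-b\|_0\le\theta^2d\quad\Longrightarrow\quad\theta\|y\|\le d^{-1/2}\|a\|_1+\|b\|.\tag{9}$$

Let $P$ be the orthogonal projection onto $U$. Apply (9) with $y=e_j-Pe_j$, $a=0$ and $b=-Pe_j$. This gives $\theta^2(1-\|Pe_j\|^2)\le\|Pe_j\|^2$, so

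$$\|Pe_j\|^2\ge\theta^2/2\qquad\text{for all }j.\tag{10}$$

Define

$$f(x)=\frac L2\|Px\|^2+\frac\mu2\|x-Px\|^2,\qquad x^0\in U\setminus\{0\}.$$

Write $\nabla f(x^k)=y^k+w^k$, where $y^k=LPx^k$ and $w^k=\mu(x^k-Px^k)$.

Suppose that $\sum_k\mathbf E\|x^k\|^2<\infty$. We must show that $s\lesssim s_*(\delta)$. Since $\mathbf Ex^k\to0$, Appendix A gives $s<2+2\beta$. The workers are exchangeable, so we fix one and drop its index. By (4),

$$S:=\sum_{k\ge0}\mathbf E\Psi(\Delta^k)=n\sum_{k\ge0}\mathbf E\|\nu^k\|^2<\infty.$$

For $k<0$, set $x^k=x^0$, $h^k=h^0$ and $\Delta^k=\hat\Delta^k=0$. Because $h^0=\nabla f(x^0)$, the relations $y^k+w^k=h^k+\Delta^k$ and $h^{k+1}=h^k+\alpha\hat\Delta^k$ hold for all $k\in\mathbb Z$. For a random sequence $X$, define

$$[X]_t:=\Big(\sum_{k\in\mathbb Z}\mathbf E\|X^{k+t}-X^k\|^2\Big)^{1/2}.$$

Finally, let $t_0=\lfloor\theta^2\omega/8\rfloor$. For $d\ge d_0$ we have $t_0\ge2$, $t_0\asymp\omega$ and $t_0+1\le\theta^2d/2$.

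### D.2 Movement creates noise

**Lemma D.1.** For $1\le t\le t_0$, we have $\theta[y]_t\le[w]_t+5\sqrt{S/\omega}$.

*Proof.* Let $\Pi^r$ be the projection of Lemma B.1 for $\Delta^r$, with ties broken by the smallest index. Put

$$M_r=\sum_{l=r}^{r+t_0-1}\|\hat\Delta^l\|_0.$$

Call round $r$ *busy* if $M_r>\theta^2d/2$, and let $I_r$ be the indicator of this event. We have

$$y^{k+t}-y^k=\Delta^{k+t}-\Delta^k-(w^{k+t}-w^k)+\alpha\sum_{r=k}^{k+t-1}\hat\Delta^r.$$

Set

$$a=\Pi^{k+t}\Delta^{k+t}-\Pi^k\Delta^k,\qquad b=-(w^{k+t}-w^k)+\alpha\sum_{r=k}^{k+t-1}I_r\Pi^r\hat\Delta^r.$$

The vector $y^{k+t}-y^k-a-b$ is supported on two sets of coordinates. The first consists of the at most $t_0+1$ coordinates removed by $\Pi^k,\dots,\Pi^{k+t}$. The second is the union of the supports of the messages sent in non-busy rounds of the window. If $r$ is the first such round, this union has size at most $M_r\le\theta^2d/2$.

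Thus (9) applies. With Lemma B.1 and $\alpha\le2$, it gives

$$\theta\|y^{k+t}-y^k\|\le\|w^{k+t}-w^k\|+2\sqrt{\frac{\Psi(\Delta^{k+t})}\omega}+2\sqrt{\frac{\Psi(\Delta^k)}\omega}+2\sum_{r=k}^{k+t-1}I_r\|\Pi^r\hat\Delta^r\|.\tag{11}$$

We next bound the contribution of busy rounds. By Lemma B.1, the means of the worker's bits in any round sum to at most $d/\omega$. Independence therefore gives $\mathbf E_l2^{\|\hat\Delta^l\|_0}\le e^{d/\omega}$.

Condition on the past of round $r$ and on the event that a given bit of that round equals one. The conditional mean of $2^{M_r}$ is then at most $2e^{t_0d/\omega}\le2e^{\theta^2d/8}$. By Markov's inequality, the conditional probability that $r$ is busy is at most

$$2e^{\theta^2d/8}\,2^{-\theta^2d/2}\le2e^{-\theta^2d/5}=:\pi_d.$$

Summing over the coordinates kept by $\Pi^r$ and using Lemma B.1, we get

$$\mathbf E_r\big[I_r\|\Pi^r\hat\Delta^r\|^2\big]\le\pi_d\|\Delta^r\|_p\|\Pi^r\Delta^r\|_1\le4\pi_d\Psi(\Delta^r).$$

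Now apply Minkowski's inequality to (11), jointly over $k\in\mathbb Z$ and the randomness:

$$\theta[y]_t\le[w]_t+4\sqrt{S/\omega}+4t_0\sqrt{\pi_dS}.$$

Since $t_0\le\omega\le d$, we have $4t_0\sqrt{\pi_d}\le\omega^{-1/2}$ for $d\ge d_0$. ∎

### D.3 Noise creates movement

For $0<\sigma<2+2\beta$, put $\varrho=1+\beta-\sigma$. Define the impulse response by

$$a_k=0\ \ (k\le0),\qquad a_1=\sigma,\qquad a_{k+1}=\varrho a_k-\beta a_{k-1}\ \ (k\ge1).$$

It decays geometrically. Let

$$F_\sigma(t)=\sum_{k\in\mathbb Z}(a_{k+t}-a_k)^2,\qquad F_\sigma^*=\max_{1\le t\le t_0}F_\sigma(t).$$

**Lemma D.2.** We have

$$F_s^*\ge\frac{s^2}{20\,\delta\,(t_0^{-2}+\delta/t_0+s)},\qquad F^*_{s/\kappa}\le\frac{50}\kappa F_s^*.$$

*Proof.* Put $\zeta=1-1/t_0$ and $\bar F_\sigma=(1-\zeta)\sum_{t\ge0}\zeta^tF_\sigma(t)$. We first show that

$$\bar F_\sigma/5\le F_\sigma^*\le10\bar F_\sigma.\tag{12}$$

The triangle inequality in $\ell_2(\mathbb Z)$ gives $F_\sigma(t)\le(1+t/t_0)^2F_\sigma^*$. The geometric weights have mean at most $t_0$ and second moment at most $2t_0^2$, which proves the left inequality. For the right one, average $F_\sigma(t)\le2F_\sigma(t')+2F_\sigma(t+t')$ over $t'$ with the same weights. This gives $F_\sigma(t)\le(2+2\zeta^{-t})\bar F_\sigma$, and $\zeta^{-t}\le4$ for $t\le t_0$.

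Next we compute $\bar F_\sigma$. Let $R(t)=\sum_ka_ka_{k+t}=R(-t)$. The recursion for $a_k$ implies

$$R(t+1)=\varrho R(t)-\beta R(t-1)\quad(t\ge0),\qquad R(0)=\sigma^2+(\varrho^2+\beta^2)R(0)-2\varrho\beta R(1).$$

Hence

$$R(1)=\frac{\varrho R(0)}{1+\beta},\qquad R(0)=\frac{\sigma(1+\beta)}{\delta(2+2\beta-\sigma)}.$$

Write $F_\sigma(t)=2R(0)e(t)$, where $e(t)=1-R(t)/R(0)$. Then $e(0)=0$, $e(1)=\sigma/(1+\beta)$ and $e(t+1)=\sigma+\varrho e(t)-\beta e(t-1)$. Therefore

$$(1-\varrho\zeta+\beta\zeta^2)\sum_{t\ge0}e(t)\zeta^t=\frac{\sigma\zeta}{1+\beta}+\frac{\sigma\zeta^2}{1-\zeta},$$

and so

$$\bar F_\sigma=\frac{2\sigma(1+\beta\zeta)}{\delta(2+2\beta-\sigma)}\cdot\frac{\sigma\zeta}{(1-\zeta)(1-\beta\zeta)+\sigma\zeta}.$$

The ratio $\bar F_\sigma/\sigma$ increases with $\sigma$, so $\bar F_{s/\kappa}\le\bar F_s/\kappa$. Since $\zeta\ge\frac12$ and $1-\beta\zeta\le\delta+1/t_0$, we also have

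$$\bar F_s\ge\frac{s^2}{4\delta(t_0^{-2}+\delta/t_0+s)}.$$

Both claims now follow from (12). ∎

### D.4 Combining the two estimates

By (3),

$$y^k=\mathbf Ey^k-\sum_{r\ge0}a_{k-r}P\nu^r,$$

where $(a_k)$ is the impulse response for $\sigma=s$. The same formula holds for $w^k$, with $\sigma=s/\kappa$, the projection $I-P$ and $\mathbf Ew^k=0$.

The $\nu^r$ are martingale differences with conditionally uncorrelated coordinates. In particular, (10) gives $\mathbf E\|P\nu^r\|^2\ge\frac{\theta^2}2\mathbf E\|\nu^r\|^2$. Consequently,

$$[y]_t^2\ge\frac{\theta^2S}{2n}F_s(t),\qquad[w]_t^2\le\frac SnF_{s/\kappa}(t).\tag{13}$$

If $S$ were zero, Lemma D.1 and (13) would give $y^1=y^0$. But $y^1=(1-s)y^0\ne y^0$, so $0<S<\infty$.

Insert (13) into Lemma D.1, divide by $\sqrt{S/n}$ and maximize over $t\le t_0$. By Lemma D.2,

$$\Big(\frac{\theta^2}{\sqrt2}-\sqrt{\frac{50}\kappa}\Big)\sqrt{F_s^*}\le5\sqrt{\frac n\omega}.$$

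For $\kappa\ge400/\theta^4$, this implies $F_s^*\lesssim n/\omega$. Using Lemma D.2 again, with $t_0\asymp\omega$, we obtain

$$s^2\lesssim\frac{n\delta}\omega\Big(\frac1{\omega^2}+\frac\delta\omega+s\Big).$$

Thus $s\lesssim\max\{\sqrt{n\delta/\omega^3},\ \sqrt n\,\delta/\omega,\ n\delta/\omega\}=s_*(\delta)$. ∎

## Appendix E. Proof of Lemma 5.2

**Part 1.** Fix $T>T_{\mathcal Q}$ and put $r=\sqrt{1-1/T}$. Apply Appendix A to $f_i(x)=\frac\lambda2\|x\|^2$ with $\lambda\in\{\mu,L\}$. All roots of $\chi_s$ and $\chi_{s/\kappa}$ have modulus at most $r$. Hence $s<2+2\beta$ and $\beta\le r^2$, and the latter means $T\ge1/\delta$. Moreover $\chi_{s/\kappa}(r)\ge0$, so

$$\frac s\kappa\ge(1-r)\Big(1-\frac\beta r\Big)\ge(1-r)(1-\sqrt\beta)\ge\frac\delta{4T}.$$

**Part 2.** Quantization is exact on vectors with at most one nonzero entry. If only one coordinate is active, DIANA is therefore the deterministic heavy-ball method. By Part 1 we may assume $s<2+2\beta$. For $s\ge6400\delta$ and $\kappa\ge32$, we construct a scalar function on which the heavy-ball method cycles from rest. The orbit is a perturbed projection of the circular cycles in [8]; projections of these cycles are also used in [9].

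For an integer $m\ge1$, put $\phi=\pi/m$ and $c_l=(1+\beta)(1-\cos l\phi)$. Let $m$ be the smallest power of two for which $c_1\le s/4$. Then $m\ge2$. Halving $\phi$ divides $c_1$ by at most four, so

$$s/16<c_1\le s/4,\qquad 2c_1\le c_2\le4c_1,\qquad\eta:=\delta/c_1\le1/400.$$

For $k\in\mathbb Z$, define

$$\psi_k=(k+\tfrac12)\phi,\qquad \rho_k=\frac{\delta\sin\phi}{c_2-c_1}\Big(\sin\psi_k-\frac{\sin2\psi_k}{2\cos(\phi/2)}\Big),\qquad x_k=\cos\psi_k+\rho_k.$$

The sequence $x_k$ has period $2m$. Since $\rho_0=\rho_{-1}=0$, it satisfies $x_{-1}=x_0$. It is a heavy-ball trajectory if $\gamma$ times the derivative at $x_k$ equals

$$G_k:=\tfrac{1+\beta}2(2x_k-x_{k+1}-x_{k-1})-\tfrac\delta2(x_{k+1}-x_{k-1}).$$

Substituting the definition of $x_k$ gives

$$G_k=c_1\cos\psi_k+c_2\rho_k-\tfrac\delta2(\rho_{k+1}-\rho_{k-1}).$$

Group one period into the pairs $\{k,-1-k\}$ with $0\le k<m$. The reflection $k\mapsto-1-k$ changes the sign of $\rho_k$ and preserves the first and third terms of $G_k$. Within each pair, therefore,

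$$G_k-G_{-1-k}=c_2(x_k-x_{-1-k}).$$

To compare consecutive pairs, let $0\le k\le m-2$ and

$$\ell=\cos\psi_k-\cos\psi_{k+1}=2\sin(\phi/2)\sin((k+1)\phi)>0.$$

Since $\phi\le\frac\pi2\sin((k+1)\phi)$, we have $|\sin\psi_l|\le4\sin((k+1)\phi)$ for $k-1\le l\le k+2$. For these $l$,

$$|\rho_l|\le3\eta\sin\phi\,|\sin\psi_l|\le12\eta\ell.$$

So a point of pair $k$ exceeds a point of pair $k+1$ by an amount within $24\eta\ell$ of $\ell$. The corresponding difference of the values $G$ is within $120\eta c_1\ell$ of $c_1\ell$. The pairs are thus ordered along the line, and the slopes between consecutive pairs lie in $[c_1/2,2c_1]$.

It follows that the piecewise linear interpolant of the points $(x_k,G_k/\gamma)$, extended with slope $L$, has all its slopes in $[L/32,L]$. Its antiderivative $\varphi$ is $L$-smooth and $\mu$-strongly convex. Take

$$f_i(x)=\varphi(x_{(1)})+\frac\mu2\sum_{j>1}x_{(j)}^2,\qquad x^0=x_0e_1,\qquad h_i^0=0.$$

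Then $x^k=x_ke_1$ for all $k\ge0$. This sequence does not converge, so $T_{\mathcal F}=\infty$.

**Part 3.** Take $f_i(x)=\frac\mu2\|x\|^2$, $x^0=0$ and $h_i^0=e_1+e_2$. Then $\mathbf Ex^k=0$ and $\mathbf E\Delta_i^k=-(1-\alpha)^k(e_1+e_2)$.

Each coordinate of $\Delta_i^k-\mathbf E\Delta_i^k$ is a fixed linear combination of earlier quantization errors in that same coordinate. Errors in different coordinates are uncorrelated. Hence

$$\mathbf E\big[(\Delta_i^k)_{(1)}(\Delta_i^k)_{(2)}\big]=(1-\alpha)^{2k}.$$

Lemma B.1 gives $4\Psi(\Delta)\ge|\Delta_{(1)}\Delta_{(2)}|$. By (4),

$$\mathbf E\|x^{k+1}\|^2\ge\frac{\gamma^2}{4n}(1-\alpha)^{2k}.$$

Thus $1-1/T_{\mathcal Q}\ge(1-\alpha)^2\ge1-2\alpha$. ∎

## Appendix F. Proof of Theorem 5.3

The upper bounds for fixed $\beta$ are (1).

For the lower bounds, suppose that $T_{\mathcal Q}<\infty$. Theorem 5.1 and Part 1 of Lemma 5.2 give $s\lesssim\min\{1,s_*(\delta)\}$ and

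$$T_{\mathcal Q}\gtrsim\frac1\delta+\frac{\kappa\delta}s\gtrsim\frac1\delta+\kappa\delta+J(\delta).$$

Since $T_{\mathcal F}\ge T_{\mathcal Q}$, the same bound holds on $\mathcal F$. If $T_{\mathcal F}<\infty$, Part 2 gives in addition $T_{\mathcal F}\gtrsim\kappa\delta/s\gtrsim\kappa$.

It remains to account for the term $\omega$. If $n>\kappa$, it follows from Part 3 and $\alpha\le2/\omega$. If $n\le\kappa$, then either $1/\delta\ge\omega$, or $n\omega\delta\ge1$ and $J(\delta)=\kappa\omega/n\ge\omega$.

Finally, we optimize over $\delta$. For every $\delta\in(0,1]$,

$$\frac1\delta+\kappa\sqrt{\frac{\omega^3\delta}n}\ge\omega\Big(\frac{\kappa^2}n\Big)^{1/3},\qquad\frac1\delta+\kappa\delta\ge\sqrt\kappa.$$

The first inequality implies $1/\delta+J(\delta)\ge M$, and the optimized lower bounds follow. They are attained at $\delta=\kappa^{-1/2}$ when $\kappa\le n^2$, and at $\delta=\min\{\kappa^{-1/2},\,n^{1/3}/(\omega\kappa^{2/3})\}$ otherwise. ∎
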